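# Minimizing functions with unknown shape of the variation of subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's primal-dual estimate for oracles with bounded variation depends on one number, the diameter of the set of answers. We construct a method whose complexity is governed by the whole shape of this set, although the shape is not known to the method. On a ball of any $\ell_p$-norm or Schatten norm with $1<p<\infty$, the method is optimal for all shapes simultaneously, up to dimension-independent factors in the accuracy and in the number of oracle calls. On the $\ell_1$-ball no such method exists. As a consequence, for $1<p<2$ we remove the logarithmic factors from the recent rates for minimizing $\ell_q$-Lipschitz functions over an $\ell_p$-ball, with one method for all $q$.

**Keywords:** convex optimization, non-smooth optimization, black-box methods, cutting planes, accuracy certificates, lower complexity bounds.

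## 1 Introduction

**Motivation.** Consider the problem

$$\min_x\{f(x):\ x\in Q\},\tag{1.1}$$

with a convex objective and a closed convex feasible set in an $n$-dimensional space $E$. Nesterov [15] studied it under the condition

$$\|g_x-g_y\|_*\le M,\qquad x,y\in Q,\tag{1.2}$$

where $g_x$ is the answer of the oracle at $x$. This condition is preserved when a linear function is added to $f$. Theorem 3 of [15] applies to any oracle satisfying (1.2), whether or not its answers are subgradients. It bounds the primal-dual gap after $k$ steps of Truncated Dual Averaging by

$$\frac{2}{\sqrt k}\Big[\gamma D+\frac{M^2}{2\gamma\sigma}\Big].\tag{1.3}$$

Here $\gamma$ is a step parameter, and $\sigma$ and $D$ describe the prox-function.

For minimization problems, later work removed the need to know $M$ [16], localized condition (1.2) [6], and found an exactly optimal method in the unconstrained Euclidean case [20]. The order $k^{-1/2}$ cannot be improved in terms of $M$ alone.

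Faster rates are known when the answers fill only a small part of a ball:

- In the Euclidean ball of radius $R$, Lipschitz minimization with accuracy $\epsilon$ takes $O(1+n\ln(1+M^2R^2/(n\epsilon^2)))$ calls [17]. That paper leaves open whether the certificate of its method reaches the accuracy within this bound.
- Gladin [8] obtains certificates in $O(m\ln(2+mMR/\epsilon))$ calls, where $m$ is the number of directions discovered by his method.
- Closest to our work, Bullins, Guzmán, Martínez-Rubio and Molina [2] bound the complexity for a *known* set of subgradients by a sequential fat-shattering dimension. For $\ell_q$-Lipschitz functions on an $\ell_p$-ball, their rates are optimal up to logarithmic factors. See also [11, 12].

We therefore replace (1.2) by the inclusion

$$g_x-g_y\in K,\qquad x,y\in Q,\tag{1.4}$$

where $K=-K$ is an arbitrary compact convex set, *unknown* to the method. We associate with $K$ an explicit function $\Gamma$ and prove three statements.

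1. One method, independent of $K$, makes the gap smaller than $\epsilon$ in $O(1+\Gamma(120\kappa R/\epsilon))$ calls. Here $R$ bounds the radius of the search region, and $\kappa$ is the UMD constant of the norm, defined below (Theorem 2).
2. On a ball of radius $R$, every deterministic method needs more than $\frac12\Gamma(R/(44\epsilon))$ calls, even if it knows $K$ (Theorem 3).
3. On the $\ell_1$-ball, a method that does not know $K$ can need exponentially more calls than one that does. So some dependence on the norm in the first statement is unavoidable (Theorem 4).

For example, on an $\ell_p$-ball with $1<p<2$ and with variation bounded in the Euclidean norm, estimate (1.3) gives $O(\epsilon^{-2})$ calls. The bound of [2] is $\epsilon^{-p}$ times logarithmic factors. We obtain the exact order $\epsilon^{-p}$, together with a certificate.

Our estimates count oracle calls only, and their absolute constants are large. For $\ell_p$-norms with $1<p\le2$, an iteration consists of explicit convex problems. For a general norm it requires a fixed point.

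Section 2 defines $\Gamma$ and estimates it in two cases. Section 3 describes a barrier and a generic scheme. In Section 4 we construct the prox-functions for this scheme and prove the main theorem. Section 5 contains the lower bounds.

**Notations and generalities.** The space $E$ carries a norm $\|\cdot\|$, with balls $B_r(x)$ and dual norm $\|\cdot\|_*$. As in [15], $d$ is a continuous prox-function of $Q$, strongly convex with parameter $\sigma$, with minimum $d(x_0)=0$. We work on the compact convex set

$$F=\{x\in Q:\ d(x)\le D\}\subseteq B_R(x_0).$$

The value $R=\sqrt{2D/\sigma}$ is always admissible. The constants in $O(\cdot)$ are absolute.

For $z_1,\dots,z_k\in E$ and independent uniform random signs $\xi_j$, put

$$\nu(z_1,\dots,z_k)=\mathbb E\Big\|\sum_j\xi_jz_j\Big\|,\qquad \nu(\emptyset)=0.$$

By Jensen's inequality, deleting some of the vectors cannot increase $\nu$.

A *martingale pair* is a pair $\zeta=\sum_j\zeta_j$, $\zeta'=\sum_jc_j\zeta_j$ on a finite probability space. Here the $\zeta_j\in E$ are finitely many martingale differences with mean zero, and the $c_j\in[-1,1]$ are predictable. The *UMD constant* is the least $\kappa$ such that

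$$\mathbb E\|\zeta'\|^2\le\kappa^2\,\mathbb E\|\zeta\|^2\tag{1.5}$$

for all such pairs. It equals one for a Euclidean norm, and always $1\le\kappa\le\sqrt n$. For $\ell_p$-norms and Schatten $p$-norms with $1<p<\infty$, it is bounded in terms of $p$ alone [9, Chapters 4 and 5].

## 2 Gap function and variations of higher order

Suppose the oracle has returned $g_0,\dots,g_{k-1}$ at the points $x_0,\dots,x_{k-1}\in F$. We use the normalized gap function of [15] with the best weights:

$$\delta_k=\min_{\lambda\ge0,\ \sum\lambda_i=1}\ \max_{x\in F}\sum_{i<k}\lambda_i\langle g_i,x_i-x\rangle=\max_{x\in F}\ \min_{i<k}\langle g_i,x_i-x\rangle.\tag{2.1}$$

The optimal weights form an accuracy certificate in the sense of [13]. In particular, for problem (1.1) they give $f(\sum\lambda_ix_i)-\min_Ff\le\delta_k$.

Define the *variation of order $k$* by

$$M_k=\max\Big\{\big|\det\big(\langle h_i,z_j\rangle\big)_{i,j=1}^k\big|^{1/k}:\ h_i\in K,\ \nu(z_1,\dots,z_k)\le1\Big\}.\tag{2.2}$$

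These quantities are relatives of the volume numbers of Banach space theory [18]. We have $M_k=0$ for $k>n$. The first of them is the usual variation $M=M_1=\max_{h\in K}\|h\|_*$. Put

$$\Gamma(t)=\max\Big\{0,\ \max_{k\ge1}k\ln(tM_k)\Big\},\qquad t>0.\tag{2.3}$$

**Lemma 1** *1. Let $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$. Let $K=\{h:\|h\|_{q^*}\le M\}$, where $p\le q\le\infty$ and $1/q+1/q^*=1$. Then*

$$M_k\le\sqrt2\,Mk^{-\theta},\qquad\Gamma(t)\le(\sqrt2\,tM)^{1/\theta},\qquad\theta=\frac1p-\Big(\frac1q-\frac12\Big)_+.\tag{2.4}$$

*2. Let the norm be Euclidean, and let $K$ lie within distance $\mu$ of a subspace of dimension $m\ge1$. Then*

$$\Gamma(t)\le\frac m2\ln\Big(1+\frac{2t^2M^2}{m}\Big)+t^2\mu^2.\tag{2.5}$$

**Proof:**
Take vectors feasible in (2.2). Let $H$ have rows $h_i$, let $Z$ have columns $z_j$, and let $r_l$ be the Euclidean length of the $l$th row of $Z$. Khintchine's inequality gives $\mathbb E|(Z\xi)_l|\ge r_l/\sqrt2$. Hence $\|r\|_p\le\sqrt2$ by Jensen's inequality.

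Denote by $\pi(A)$ the geometric mean of the $k$ largest singular values of $A$. By Horn's inequality, $\pi(AA')\le\pi(A)\pi(A')$.

1\. The case $q>2$ follows from the case $q=2$, so let $q\le2$. Discard the zero rows of $Z$ and the corresponding columns of $H$, and rescale $Z$ so that $\|r\|_p=1$. Put $P=\operatorname{diag}(r)$, $a=p(\frac1q-\frac12)$ and $b=1-\frac pq$. Then

$$HZ=(HP^a)\,P^b\,(P^{-a-b}Z).$$

By Hölder's inequality, the rows of $HP^a$ have Euclidean length at most $M$. Since $1-a-b=p/2$, the last factor has Frobenius norm one. The arithmetic-geometric mean inequality now gives

$$\pi(HP^a)\le M,\qquad\pi(P^b)\le k^{-b/p},\qquad\pi(P^{-a-b}Z)\le k^{-1/2}.$$

The product of these bounds is $Mk^{-\theta}$, and undoing the rescaling costs at most $\sqrt2$. Finally, $\max_{k>0}k\ln(ck^{-\theta})=\frac\theta e\,c^{1/\theta}$ for $c>0$.

2\. The singular values $\tau_1\ge\tau_2\ge\dots$ of $H$ satisfy $\sum_j\tau_j^2\le kM^2$ and $\sum_{j>m}\tau_j^2\le k\mu^2$. Since $\pi(Z)\le\sqrt{2/k}$,

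$$\ln\big(t^k|\det HZ|\big)\le\frac12\sum_j\ln\Big(1+\frac{2t^2\tau_j^2}{k}\Big).$$

Apply concavity of the logarithm to the first $m$ terms and $\ln(1+a)\le a$ to the others. □

The set $K$ enters our analysis through the following estimate.

**Lemma 2** *Let $A$ be a matrix with at most $N$ rows and at most $N$ columns, with entries $\langle g_i,z_j\rangle/\epsilon$. Assume that all differences $g_i-g_{i'}$ belong to $K$ and that $|A_{ij}|\le tM$. Then, with $\nu=\nu(\{z_j\})$,*

$$\frac12\ln\det(I+AA^T)\le\ln(N+1)+2\Gamma(t)+\frac{N\nu}{t\epsilon}.\tag{2.6}$$

**Proof:**
Put $\eta=\nu/(t\epsilon)$ and consider a minor of $A$ of order $k\ge1$. Subtract its first row from the other rows and expand along the first row. By (2.2) and (2.3), each cofactor is at most $e^{\Gamma(t)}\eta^{k-1}$ in absolute value. Also $tM\le e^{\Gamma(t)}$. So the minor is at most $ke^{2\Gamma(t)}\eta^{k-1}$ in absolute value.

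By the Cauchy–Binet formula, $\det(I+AA^T)$ is one plus the sum of squares of all minors. There are at most $\binom Nk^2$ minors of order $k$. Therefore

$$\det(I+AA^T)^{1/2}\le1+e^{2\Gamma(t)}\sum_{k=1}^N\binom Nk k\eta^{k-1}=1+Ne^{2\Gamma(t)}(1+\eta)^{N-1}.$$

The right-hand side does not exceed $(N+1)e^{2\Gamma(t)+N\eta}$. □

## 3 Barrier scheme

Our barrier is defined on the vector of slacks of the cuts. For positive definite matrices $S,X$ of order $k$ and a positive vector $s\in\mathbb R^k$, put

$$\begin{aligned}\Theta_S(X)&=\tfrac12\big[\operatorname{tr}(S^{-1}X)-\ln\det(S^{-1}X)-k\big],\\ \mathcal B(s,S)&=\min_{X\succ0}\{\Theta_S(X):\ \sqrt{X_{ii}}\le s_i\ \ \forall i\}.\end{aligned}\tag{3.1}$$

If some $s_i\le0$, we set $\mathcal B(s,S)=+\infty$. Problem (3.1) is a regularized version of the inscribed ellipsoid problem of Tarasov, Khachiyan and Erlikh [19]. A similar Gaussian relative entropy is used in [5]. By Lagrangian duality,

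$$\mathcal B(s,S)=\frac12\sup_{\lambda\ge0}\Big[\ln\det\big(I+\operatorname{diag}(\lambda)S\big)-\sum_i\lambda_is_i^2\Big],\qquad s>0.\tag{3.2}$$

Any two positive definite matrices can be written as $X=TT^T$ and $X'=TW^2T^T$ with $W=\operatorname{diag}(w)\succ0$. We join them by the curve

$$X_\alpha=T\big((1-\alpha)I+\alpha W\big)^2T^T,\qquad\alpha\in[0,1].\tag{3.3}$$

The functions $\sqrt{(X_\alpha)_{ii}}$ and $\operatorname{tr}(S^{-1}X_\alpha)$ are convex in $\alpha$. So is

$$-\tfrac12\ln\det X_\alpha=-\tfrac12\ln\det X-\sum_j\ln\big(1+\alpha(w_j-1)\big).$$

**Lemma 3** *The barrier has the following properties.*

1. *It is non-negative, closed and convex in $s$, and non-decreasing in $S$.*
2. *If the last constraint in (3.1) is dropped, the optimal value becomes $\mathcal B(\bar s,\bar S)$, where the bar denotes deletion of the last index.*
3. *If $S\succeq I$ and all $s_i\ge1$, then $\mathcal B(s,S)\le\frac12\ln\det S$.*

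**Proof:**
Convexity follows from (3.3). Non-negativity and monotonicity follow from (3.2). Taking $\lambda_i=s_i^{-2}$ as the only non-zero multiplier shows that $\mathcal B\to\infty$ as $s_i\to0$, so the barrier is closed. Dropping the last constraint amounts to setting the last multiplier in (3.2) to zero, which gives item 2. For item 3, take $X=I$. □

The next lemma shows that a cut raises the minimum by a constant, unless the resulting step is long in the metric of $S$. The use of the geometric mean of two ellipsoids comes from the analysis of the method of [19].

**Lemma 4** *Let $\psi:E\to\mathbb R$ and $s=(s_0,\dots,s_k):E\to\mathbb R^{k+1}$ be affine, and let $S\succ0$. Suppose that $x$ minimizes $\psi+\mathcal B(\bar s(\cdot),\bar S)$ over $F$ with finite value $\Phi$, and that $s_k(x)=0$. For $x'\in F$ put $y=s(x')-s(x)$ and $\rho=y^TS^{-1}y$. Then*

$$\Delta\stackrel{\rm def}{=}\psi(x')+\mathcal B(s(x'),S)-\Phi\ \ge\ \tfrac18-\tfrac13\ln(1+\rho).\tag{3.4}$$

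**Proof:**
We may assume $s(x')>0$. By item 2 of Lemma 3, there is a matrix $X$ of order $k+1$ such that $(x,X)$ solves the problem

$$\Phi=\min\{\psi(u)+\Theta_S(V):\ u\in F,\ V\succ0,\ \sqrt{V_{ii}}\le s_i(u),\ i<k\}.\tag{3.5}$$

Let $X'$ attain $\mathcal B(s(x'),S)$. Then $(x',X')$ is feasible in (3.5), and $y_k\ge\sqrt{X'_{kk}}$. Take $T$ and $W$ as in (3.3), and put $\tau=\sqrt{X'_{kk}/X_{kk}}$. Note that $\tau\ge\min_jw_j$.

Write $\Delta=\Delta_0-\sum_j\ln w_j$, where $\Delta_0$ is the increment of $\psi$ plus that of the trace term. The pair $(x+\alpha(x'-x),X_\alpha)$ is feasible in (3.5). Hence

$$0\le\alpha\Delta_0-\sum_j\ln\big(1+\alpha(w_j-1)\big).$$

Dividing by $\alpha$ and letting $\alpha\to0$, we get

$$\Delta\ge\sum_j(w_j-1-\ln w_j)\ge0.\tag{3.6}$$

If $\tau\le0.55$, this gives $\Delta\ge0.55-1-\ln0.55>\frac18$.

Now let $\tau>0.55$, and put $Y=TWT^T$. Then

$$Y\preceq\tfrac12(X+X'),\qquad(\det Y)^2=\det X\det X',\qquad Y_{ii}\le\sqrt{X_{ii}X'_{ii}}.$$

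For $i<k$ it follows that

$$Y_{ii}+\tfrac14y_i^2\le s_i(x)s_i(x')+\tfrac14y_i^2=s_i\big(\tfrac{x+x'}2\big)^2.$$

So the pair $(\frac{x+x'}2,\,Y+\frac14yy^T)$ is feasible in (3.5). Comparing its value with $\Phi$ gives

$$0\le\tfrac12\Delta+\tfrac18\rho-\tfrac12\ln\big(1+\tfrac14y^TY^{-1}y\big).$$

Since $y^TY^{-1}y\ge y_k^2/Y_{kk}\ge\tau$ and $\ln(1+0.55/4)>\frac18$, we obtain $\Delta\ge\frac18-\frac\rho4$.

Thus $\Delta\ge\max\{0,\frac18-\frac\rho4\}$ in both cases. This implies (3.4), because $\frac13\ln(1+\rho)\ge\min\{\frac\rho4,\frac18\}$. □

We build the matrix $S$ from the steps $z_j=x_{j+1}-x_j$ of the method itself. Put

$$s^k(x)=\Big(\frac{\langle g_i,x_i-x\rangle}\epsilon\Big)_{i=0}^{k-1},\qquad y_{k,j}=\Big(\frac{\langle g_i,z_j\rangle}\epsilon\Big)_{i=0}^{k-1},\qquad S_{k,m}=I_k+\sum_{j=2}^my_{k,j}y_{k,j}^T.$$

To keep the steps under control, we use *prox-functions with memory*. These are convex functions $\omega_k:E\to\mathbb R$, $k\ge2$, where $\omega_k$ may depend on $x_2,\dots,x_k$. For some $L\ge R$, they must satisfy

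$$\begin{aligned}&\text{P1.}\quad\omega_{k+1}(x_{k+1})\ge\omega_k(x_k)+\langle v,z_k\rangle\quad\text{for all }v\in\partial\omega_k(x_k).\\&\text{P2.}\quad\omega_2(x_2)\ge0,\quad\text{and}\quad\omega_k(x)\le1-\tfrac1L\,\nu(z_2,\dots,z_{k-1})\quad\text{for all }x\in F.\end{aligned}\tag{3.7}$$

In Section 4 we construct such functions and show that Step 2 of the following scheme can be carried out.

> **Initialization:** Fix $\epsilon>0$ and $N\ge2$. Compute $g_0$ at $x_0$. Take $x_1\in\operatorname{Argmin}_{x\in F}\langle g_0,x\rangle$ and compute $g_1$.
>
> **Iteration** ($2\le k\le N$):
>
> 1. If $\delta_k<\epsilon$, stop with success.
> 2. Find $x_k\in\operatorname{Argmin}_{x\in F}\big\{\frac N{16}\,\omega_k(x)+\mathcal B(s^k(x),S_{k,k-2})\big\}$.
> 3. If $k<N$, compute $g_k$ at $x_k$. $\qquad(3.8)$

**Theorem 1** *Let conditions (1.4) and (3.7) hold. If scheme (3.8) does not stop with success, then*

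$$N\le206+100\,\Gamma(40L/\epsilon).\tag{3.9}$$

**Proof:**
Since $\delta_N\ge\epsilon$, there is a point $u\in F$ at which all entries of $s^N(u)$ are at least one. Hence the minimal values $\Phi_k$ in Step 2 are finite. By P2, $\Phi_2\ge0$.

Put $\Lambda_k=\frac12\ln\det S_{k,k-1}\ge0$. By the Cauchy–Binet formula, $\det S_{k,m}$ is non-decreasing in both indices.

Fix $k$ with $2\le k<N$. By the optimality condition in Step 2, there is $v\in\partial\omega_k(x_k)$ such that $x_k$ also minimizes $\psi+\mathcal B(s^k(\cdot),S_{k,k-2})$ over $F$, where

$$\psi(x)=\tfrac N{16}\big[\omega_k(x_k)+\langle v,x-x_k\rangle\big].$$

The minimal value is again $\Phi_k$. By P1 and the monotonicity of the barrier,

$$\Phi_{k+1}\ge\psi(x_{k+1})+\mathcal B\big(s^{k+1}(x_{k+1}),S_{k+1,k-2}\big).$$

Apply Lemma 4 with $S=S_{k+1,k-2}$, $x=x_k$ and $x'=x_{k+1}$, so that $y=-y_{k+1,k}$. We have

$$\ln(1+\rho)=\ln\frac{\det(S+yy^T)}{\det S}\le\ln\frac{\det S_{k+1,k}}{\det S_{k-1,k-2}}=2(\Lambda_{k+1}-\Lambda_{k-1}).$$

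Therefore $\Phi_{k+1}\ge\Phi_k+\frac18-\frac23(\Lambda_{k+1}-\Lambda_{k-1})$. The determinants telescope, as in the analysis of second-order methods of online learning [4], and we get

$$\Phi_N\ge\frac{N-2}8-\frac43\Lambda_N.\tag{3.10}$$

Now evaluate the last objective at $u$. With $\nu=\nu(z_2,\dots,z_{N-1})$, condition P2 and item 3 of Lemma 3 give

$$\Phi_N\le\frac N{16}\Big(1-\frac\nu L\Big)+\Lambda_N.\tag{3.11}$$

It remains to bound $\Lambda_N$. For $j\ge2$ the barrier forces $\langle g_1,x_1-x_j\rangle>0$. By the choice of $x_1$,

$$0\le\langle g_0,x_j-x_1\rangle\le\langle g_0-g_1,x_j-x_1\rangle\le2RM.$$

Hence $|\langle g_i,z_j\rangle|\le|\langle g_0,z_j\rangle|+M\|z_j\|\le4RM$, however large $g_0$ is. So Lemma 2 applies with $t=40L/\epsilon$ and yields

$$\Lambda_N\le\ln(N+1)+2\Gamma(t)+\frac{N\nu}{40L}.$$

Combine this with (3.10) and (3.11). Since $\frac73\cdot\frac1{40}<\frac1{16}$, the terms containing $\nu$ can be dropped, and

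$$N\le4+\tfrac{112}3\ln(N+1)+\tfrac{224}3\Gamma(t).$$

The inequality $\frac{112}3\ln(N+1)\le\frac{N+1}4+150$ now gives (3.9). □

## 4 Prox-functions with memory

In the proofs of the next two lemmas we pass to the variable $(x-x_0)/R$, so that $x_0=0$ and $R=1$. The first construction uses Burkholder's extremal function [3]. Foster, Rakhlin and Sridharan [7] introduced such functions into online learning.

**Lemma 5** *For any norm, conditions (3.7) can be met with $L=3\kappa R$, in such a way that Step 2 of (3.8) has a solution.*

**Proof:**
Define

$$U(x,w)=\inf\ \mathbb E\Big[\|x+\zeta\|^2-\frac1\kappa\|w+\zeta'\|\Big],$$

where the infimum is over all martingale pairs. If $a^2=\mathbb E\|x+\zeta\|^2$ with $a\ge0$, then (1.5) gives $\mathbb E\|\zeta'\|\le\kappa(a+\|x\|)$. Since $a^2-a\ge-\frac14$ and the zero pair is admissible,

$$-\frac14-\|x\|-\frac{\|w\|}\kappa\le U(x,w)\le\|x\|^2-\frac{\|w\|}\kappa.\tag{4.1}$$

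The function $U$ is convex along every direction $(z,cz)$ with $|c|\le1$. Indeed, a convex combination of two points of such a line can be split into these points by one martingale step with multiplier $c$. One then continues from each of them with an almost optimal pair. In particular, $U$ is convex in $x$. It is also uniformly Lipschitz in $w$, and hence continuous.

Let $\tilde U$ be the convolution of $U$ with a smooth probability density supported on $\{\|x\|\le0.1,\ \|w\|\le0.1\}$. This function is smooth and is convex along the same directions. For $\|x\|\le1$, inequalities (4.1) give

$$\tilde U(x,0)\ge-\tfrac32,\qquad\tilde U(x,w)\le\tfrac32-\|w\|/\kappa.$$

Hence the convex functions

$$\omega_k(x)=\frac12+\frac13\,\mathbb E\,\tilde U(x,w_k),\qquad w_k=\sum_{j=2}^{k-1}\xi_jz_j,$$

satisfy P2 with $L=3\kappa$.

The function $\alpha\mapsto\frac12+\frac13\mathbb E\,\tilde U(x_k+\alpha z_k,\,w_k+\alpha\xi_kz_k)$ is convex. Its values at $0$ and $1$ are $\omega_k(x_k)$ and $\omega_{k+1}(x_{k+1})$. Since $\xi_k$ is centered and independent of $w_k$, its derivative at zero is $\langle\nabla\omega_k(x_k),z_k\rangle$. This proves P1.

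Finally, $\omega_k$ depends continuously on the unknown point $x_k$. Assign to each trial value of $x_k$ in $F$ the set of minimizers in Step 2. This set is convex, and it is non-empty because $\delta_k\ge\epsilon$. The assignment has a closed graph, so Kakutani's theorem provides a fixed point. □

For $\ell_p$-norms no fixed point is needed. We use the function behind Burkholder's proof of Doob's maximal inequality [3]:

$$\varphi(a,m)=\begin{cases}|a|^p,&|a|\ge m,\\ pm^{p-1}|a|-(p-1)m^p,&|a|\le m.\end{cases}$$

For a coordinate $l$, put $m_{k,l}=\max_{2\le j\le k}|x_j^{(l)}|$ and $r_{k,l}=\big(\sum_{j=2}^{k-1}(z_j^{(l)})^2\big)^{1/2}$. Define

$$\omega_k(x)=\frac27\sum_{l=1}^n\Big[\varphi(x^{(l)},m_{k,l})+|x^{(l)}|^p-\frac{p-1}2\,m_{k,l}^{p-2}r_{k,l}^2\Big].\tag{4.2}$$

If $m_{k,l}=0$, then $r_{k,l}=0$ and the last term is taken to be zero.

**Lemma 6** *Let $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$. Then the functions (4.2) satisfy (3.7) with $L=7R/(p-1)$, and Step 2 of (3.8) reduces to one convex minimization problem.*

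**Proof:**
The function $\varphi(\cdot,m)$ is convex. Replacing $m$ by $\max\{m,|a|\}$ changes neither its value nor its subdifferential at $a$. Also, the last term of (4.2) is constant in $x$. So we may compute $x_k$ with the known numbers $m_{k-1,l}$ in place of $m_{k,l}$, taking $m_{1,l}=0$. The resulting point is a minimizer in Step 2.

To check P1, fix a coordinate. Denote by $a,m,r$ its data at iteration $k$, and by $a',m',r'$ its data at iteration $k+1$. We use three facts:

- The value $\varphi(a',m')=\varphi(a',m)$ is at least the value at $a'$ of any linearization of $\varphi(\cdot,m)$ at $a$.
- On $[-m',m']$ the function $|\cdot|^p$ is strongly convex with parameter $(p-1)(m')^{p-2}$. So $|a'|^p$ exceeds the linearization at $a$ by at least $\frac{p-1}2(m')^{p-2}(a'-a)^2$.
- Since $m'\ge m$ and $p\le2$, we have $(m')^{p-2}(r')^2\le m^{p-2}r^2+(m')^{p-2}(a'-a)^2$.

Together they give P1.

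For P2, note first that $\omega_2(x_2)=\frac47\|x_2\|_p^p\ge0$. Young's inequality gives $pm^{p-1}|a|\le\frac{p-1}2m^p+2|a|^p$. Hence, in both cases of its definition,

$$\varphi(a,m)\le2|a|^p-\tfrac{p-1}2m^p.$$

Moreover, $m^p+m^{p-2}r^2\ge r^p$, as one sees by considering $r\le m$ and $r\ge m$ separately. For $\nu=\nu(z_2,\dots,z_{k-1})$, Jensen's inequality gives $\sum_lr_{k,l}^p\ge\nu^p\ge\nu-1$. Thus, for $\|x\|_p\le1$,

$$\omega_k(x)\le\frac27\Big[3-\frac{p-1}2(\nu-1)\Big]\le1-\frac{p-1}7\,\nu.\qquad\square$$

We can now state the main result.

**Theorem 2** *Run scheme (3.8) with $N=2,4,8,\dots$ until it stops with success. This method does not use $K$. For every $K$ and every oracle satisfying (1.4), it produces a certificate with gap smaller than $\epsilon$ after at most*

$$824+400\,\Gamma(40L/\epsilon)\tag{4.3}$$

*calls. Here $L=3\kappa R$ for an arbitrary norm, and $L=7R/(p-1)$ for the explicit $\ell_p$-version (4.2).*

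**Proof:**
By Lemmas 5 and 6, Theorem 1 applies to each run. So the last value of $N$ is at most twice the right-hand side of (3.9). The total number of calls is less than twice this value. □

The proof uses (1.4) only for the observed answers. Thus $K$ may be taken to be the convex hull of their differences.

Adding test points cannot increase the gap (2.1). We can therefore alternate our calls with those of Truncated Dual Averaging on $F$. At the cost of a factor two, the combined method has the better of the guarantees (1.3) and (4.3), for every norm and every prox-function.

Lemma 1 turns (4.3) into explicit rates.

**Corollary 1** *1. Let $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$, and let $\|g_x-g_y\|_{q^*}\le M$ for some $q\ge p$. Without knowing $q$ or $M$, the method needs*

$$O\bigg(1+\Big(\frac{MR}{(p-1)\epsilon}\Big)^{1/\theta}\bigg)\tag{4.4}$$

*calls, where $\theta=\frac1p-(\frac1q-\frac12)_+$.*

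*2. Let the norm be Euclidean, and let $K$ lie within distance $\mu$ of an unknown subspace of unknown dimension $m\ge1$. Then the method needs*

$$O\bigg(1+m\ln\Big(1+\frac{M^2R^2}{m\epsilon^2}\Big)+\frac{\mu^2R^2}{\epsilon^2}\bigg)\tag{4.5}$$

*calls.*

Estimate (4.4) is the rate $k^{-\theta}$ of [2] without logarithmic factors. Unlike [2], it does not cover $p=1$. Estimate (4.5) with $m=n$ and $\mu=0$ shows that a certificate can be obtained within the oracle bound of [17].

## 5 Lower complexity bounds

As in Theorem 3 of [15], we allow general oracles and measure the accuracy by the gap. Both oracles below repeat their answer when a point is repeated. At points that are never queried, they can be defined as zero.

**Theorem 3** *Let $Q=F=B_R(0)$, for any norm and any $K$. For every $\epsilon>0$ and every deterministic method, there is an oracle satisfying (1.4) such that $\delta_N\ge\epsilon$ whenever*

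$$1\le N\le\frac12\,\Gamma\Big(\frac R{44\epsilon}\Big).$$

**Proof:**
Assume that $\Gamma=\Gamma(R/(44\epsilon))$ is positive. Let $k$ attain the maximum in (2.3), and let $h_i,z_j$ attain (2.2). Consider the convex body

$$C=\{(\langle h_i,u\rangle)_{i=1}^k:\ \|u\|\le R\}.$$

The function $a\mapsto\nu(a_1z_1,\dots,a_kz_k)$ is convex and is at most one at the vertices of the cube $[-1,1]^k$. So the average of $\|\sum a_jz_j\|$ over this cube is at most one. By Markov's inequality, $\|\frac R2\sum a_jz_j\|\le R$ on at least half of the cube. Therefore

$$\operatorname{vol}C\ge\tfrac12(RM_k)^k\ge e^\Gamma(22\epsilon)^k.\tag{5.1}$$

The oracle maintains a convex body $C'\subseteq C$, initially $C$. Suppose that $\operatorname{vol}C'\ge(22\epsilon)^k$ when a new point $x$ is queried. Let $y$ be uniformly distributed on $C'$. By subadditivity of entropy, some coordinate $y_i$ has entropy at least $\ln(22\epsilon)$.

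The density of $y_i$ is log-concave. A log-concave density on the line with entropy $\mathcal H$ is bounded by $e^{1-\mathcal H}$ [1, Proposition I.2]. Hence the slab $|y_i-\langle h_i,x\rangle|\le2\epsilon$ has probability at most $4e/22<\frac12$.

Consequently, for one of the two signs, the part of $C'$ on which

$$\pm\tfrac12\big(\langle h_i,x\rangle-y_i\big)\ge\epsilon$$

contains at least a quarter of its volume. The oracle returns $\pm\frac12h_i$ with this sign and keeps this part.

By (5.1), this can be done for the first $\lfloor\Gamma/2\rfloor$ calls. Any $u\in F$ whose image lies in the remaining body satisfies $\langle g_j,x_j-u\rangle\ge\epsilon$ for all these calls. Finally, $\frac12(\pm h_i\pm h_j)\in K$, so (1.4) holds. □

**Corollary 2** *Let $Q=F=B_R(x_0)$. Suppose that some deterministic method designed for the set $K$ guarantees a gap smaller than $\epsilon/(5280\kappa)$ after $N^*$ calls. Then the method of Theorem 2, with $L=3\kappa R$, reaches a gap smaller than $\epsilon$ after at most $824+800N^*$ calls.*

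Indeed, Theorem 3 gives $\Gamma(120\kappa R/\epsilon)<2N^*$.

The oracle in Theorem 3 need not be monotone. So for a general $K$ we do not claim the same lower bound for minimization with function values. For the class in (4.4), however, the classical construction of [14] applies, as we now recall.

Let $k\le n$ be a power of two. The set $K$ contains $k$ orthogonal vectors $h_i$ of Euclidean length $Mk^{(1/q-1/2)_+}$, supported on the first $k$ coordinates. For $q\ge2$ they are multiples of coordinate vectors, and for $q<2$ they are multiples of the rows of a Hadamard matrix. On these coordinates $\|u\|_p\le k^{1/p-1/2}\|u\|_2$. Hence, for any choice of signs, the minimum of

$$f(x)=\tfrac12\max_i\pm\langle h_i,x\rangle$$

over $B_R(0)$ is at most $-\frac12MRk^{-\theta}$. At each query, the resisting oracle takes the unused index with the largest $|\langle h_i,x\rangle|$ and fixes its sign so that the corresponding term is non-negative. This keeps $f\ge0$ at the first $k$ points. Thus, for fixed $p$ and large $n$, the order in (4.4) is exact for problem (1.1) as well.

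Our last result shows that $\kappa$ in Corollary 2 cannot be replaced by an absolute constant, whatever method is used. The proof adapts the classical threshold example of online learning [10].

**Theorem 4** *Let $Q=F$ be the unit $\ell_1$-ball of dimension $2^N$, $N\ge1$. For every deterministic method that does not use $K$, there are a set $K$ and an oracle satisfying (1.4) such that $\delta_N\ge\frac12$. However, for any $\epsilon\in(0,1]$, a method knowing this $K$ reaches a gap smaller than $\epsilon$ in $O(\epsilon^{-2}\ln(N+1))$ calls, for every oracle satisfying (1.4).*

**Proof:**
The oracle maintains a block of consecutive indices, initially all of them. Given a new point $x$, let $a$ be the indicator vector of all indices up to the middle of the block. If $\langle a,x\rangle\ge\frac12$, the oracle returns $a$ and keeps the right half of the block. Otherwise it returns $-a$ and keeps the left half.

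After $N$ calls some index $l$ remains. The coordinate vector $e_l$ satisfies $\langle g_i,x_i-e_l\rangle\ge\frac12$ for all $i<N$, so $\delta_N\ge\frac12$.

Let $K$ be the convex hull of the vectors $\pm2a$ used in this process. Then (1.4) holds and $M\le2$. The indices split into at most $N+1$ groups, and every element of $K$ is constant on each group.

Now let $K$ be known, and take any oracle satisfying (1.4). After the first call, select for each group and each sign the vertex $\pm e_l$ with the smallest value of $\langle g_0,\cdot\rangle$. Every convex combination of answers lies in $g_0+K$. It therefore attains its minimum over $F$ at one of the selected vertices.

So the gap over $F$ equals the gap over the convex hull of at most $2N+2$ points. Apply Truncated Dual Averaging on the simplex of their weights, with the entropy prox-function. Estimate (1.3) with $\sigma=1$, $D=\ln(2N+2)$, $M=2$ and $\gamma=\sqrt{2/D}$ completes the proof. □
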